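# Rare Event Simulation with a Known Error Distribution at Optimal Cost for Discontinuous Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods estimate a small probability $p=\mathrm P[X>x]$ by sampling $X$ above increasing levels. Walter showed that a suitably corrected number of iterations is Poisson distributed even if $X$ has atoms, which gives an estimator whose distribution depends only on $p$. He left open the optimisation of cost against variance.

We solve this problem while strengthening the distributional guarantee. We construct an unbiased estimator whose relative error has one explicit distribution, the same for every law of $X$ and every $p$. As the requested error tends to zero, its expected cost times its relative variance converges to an explicit constant $L^2$, with a relative error that is uniform over all laws with $p\le 1/2$. No unbiased algorithm with the same accuracy guarantee does better on any law. The gain over Walter's three estimators can be of order $\log(1/p)$, and we prove that it cannot be obtained while keeping the Poisson law.

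**Keywords.** Rare event simulation, multilevel splitting, last particle algorithm, pure birth process, exact confidence intervals.

## Introduction

The reliability of a system is often measured by the probability $p$ that the real output $X$ of a computer code exceeds a threshold $x$. Since the code is expensive, one wants to use few samples and to make a trustworthy statement about the error. Crude Monte Carlo needs about $1/(p\sigma^2)$ samples for a coefficient of variation $\sigma$. Multilevel Splitting instead chooses half-lines $\mathbb R=A_0\supset\dots\supset A_m=(x,\infty)$ and estimates the factors of
$$p=\prod_{j=1}^m \mathrm P[X\in A_j\mid X\in A_{j-1}].$$

For continuous $X$ and exact conditional sampling, the Last Particle Algorithm with $N$ particles performs a Poisson number of iterations with mean $N\log(1/p)$; see Guyader et al. [6] and Huber and Schott [11]. Atoms destroy this property [15]. Walter [16] restored it by breaking ties with uniform variables. His Theorem 1.13 gives the *pure Poisson* estimator, whose law depends only on $p$. He also gave two other unbiased estimators, whose laws depend on the atoms, and suggested starting and stopping walks at intermediate levels to reduce the cost.

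Other work treats unbiasedness with ties [3], likelihood plateaus in nested sampling [5], and varying numbers of particles [1, 2, 7]. The closest results on exact error distributions are due to Huber. His Gamma Bernoulli scheme [8] has a relative error whose law does not depend on $p$, but it costs about $1/(p\sigma^2)$ samples. His Poisson version [9] has this property for $\log(1/p)$ rather than for $p$. His two-stage Bernoulli scheme [10] recovers the efficient factor $1-p$, with bounds on the error probability in place of a known error distribution. To our knowledge, no earlier estimator of $p$ combines a fixed error distribution with asymptotically minimal cost.

Theorem 1.11 provides such an estimator for an arbitrary law of $X$. It uses the same sampler as the pure Poisson estimator, and Proposition 1.6 gives the matching lower bound.

Section 1 states the lower bounds, extends the random walk to a varying number of particles, and builds the estimator. Section 2 works out two examples. The proofs are in the Appendix.

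## 1. Optimal splitting for discontinuous random variables

### 1.1. The increasing random walk and its cost

Fix $x\in\mathbb R$. The law $\mu$ of $X$ is *admissible* if $p=\mu((x,\infty))>0$. Let $\mathcal A$ consist of $\mathbb R$ and the half-lines $[a,\infty)$ and $(a,\infty)$ with $a\le x$. Write
$$\Lambda=-\log p,\qquad t(A)=-\log\mu(A),\qquad q(A)=p/\mu(A).$$
For an atom $d\le x$, put $\Delta_d=\mathrm P[X>d]/\mathrm P[X\ge d]$ and $a_d=-\log\Delta_d$. Sums over $d$ run over these atoms. The letter $C$ denotes absolute constants, and $\mathrm{CV}[\hat p]^2=\operatorname{var}[\hat p]/p^2$.

**Definition 1.1.** An *algorithm* makes successive calls. At each call it chooses $A\in\mathcal A$, using earlier answers and auxiliary randomness, and receives a fresh draw from $\mu(\cdot\mid A)$. It must stop almost surely under every admissible law. Its *cost* $T$ is the number of calls.

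The *non-strict random walk* draws $X_1\sim\mu$ and then $X_{n+1}\sim\mu(\cdot\mid X\ge X_n)$ until it exceeds $x$. By [16, Proposition 1.6], its expected cost is
$$K=1+\Lambda+\sum_d\left(e^{a_d}-1-a_d\right)=1+\int_{(-\infty,x]}\frac{\mu(dy)}{\mathrm P[X>y]}.\tag{1}$$
Theorem 1.13 and Corollary 1.14 of [16] extract from $N\ge2$ such walks a Poisson variable $M$ with mean $N\Lambda$. The estimator $(1-1/N)^M$ is unbiased, with $\mathrm{CV}^2=e^{\Lambda/N}-1$. It therefore satisfies $\mathrm E[T]\,\mathrm{CV}^2\ge K\Lambda$.

**Remark 1.2.** In that construction, each uniform variable must be compared with the largest one drawn so far at the current state. This is the acceptance–rejection scheme described in the text of [16]. The printed pseudo-code compares it only with the preceding one.

A better implementation cannot reduce this cost.

**Proposition 1.3 (Cost of the Poisson law).** *If an algorithm returns a Poisson variable with mean $N\Lambda$ under every admissible law, then $\mathrm E[T]\ge NK$ under every admissible law with $p<1$. Moreover, no algorithm returns a $\hat p>0$ such that $\log(\hat p/p)$ has the same Gaussian law under all admissible laws.*

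We now define the optimal constant. Put
$$\ell(t)=e^{t/2}-e^{-t/2},\qquad \omega(dy)=\frac{\mu(dy)}{\sqrt{\mathrm P[X\ge y]\,\mathrm P[X>y]}}\quad\text{on }(-\infty,x].$$

**Definition 1.4.** Choose $A_*\in\mathcal A$ such that $q_*=q(A_*)$ is as close as possible to $1/2$, and set
$$c=\sqrt{1/q_*-1},\qquad L=c+\omega(\mathbb R\setminus A_*).$$

Such a set exists because $\mathcal A$ is closed under monotone limits. Any choice may be used below.

**Lemma 1.5.** *For $A\supset B$ in $\mathcal A$ and $\lambda=t(B)-t(A)$,*
$$\lambda\le\omega(A\setminus B)=\lambda+\sum_{d\in A\setminus B}\big(\ell(a_d)-a_d\big)\le\ell(\lambda).$$
*Furthermore, $\Lambda\le\omega((-\infty,x])\le L$ and $K\le1+L+L^2$.*

In terms of the jumps, this reads
$$L=\sqrt{\frac{1-q_*}{q_*}}+\log\frac{q_*}{p}+\sum_{d\notin A_*}\left(\frac{1-\Delta_d}{\sqrt{\Delta_d}}+\log\Delta_d\right).\tag{2}$$

**Proposition 1.6 (Lower bound).** *Let $\mu$ be admissible and $\varepsilon>0$. Suppose that an algorithm is unbiased with $\mathrm{CV}[\hat p]\le\varepsilon$ under every law whose density with respect to $\mu$ lies in some uniform neighbourhood of $1$. Then, under $\mu$,*
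$$\mathrm E[T]\ge L^2/\varepsilon^2 .$$

This bound is not asymptotic, and it applies even to algorithms designed with $\mu$ in mind.

### 1.2. Extension of the random walk to a varying number of particles

Fix $A\supset B$ in $\mathcal A$ and let $\lambda=t(B)-t(A)$. Consider a stream of independent particles with law $\mu(\cdot\mid A)$. A particle in $B$ is a *success* and receives the mark $1$. Every other particle receives an independent uniform mark in $(0,1)$. This is the tie-breaking device of [16].

A *schedule* is a sequence of positive integers $(\nu_i)_{i\ge1}$ such that
$$\nu_{i+1}\ge\nu_i-1,\qquad\sum_i\nu_i^{-1}=\infty,\qquad\sum_i\nu_i^{-2}<\infty.$$

**Algorithm 1 (Random walk with a schedule).**

1. Set $u_0=0$.
2. For $i=1,2,\dots$, call *live* the first $\nu_i$ particles of the stream with mark greater than $u_{i-1}$, reading the stream only as far as needed. Let $u_i$ be their smallest mark. Stop at the first $i$ with $u_i=1$ and set $M=i-1$.
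3. With independent standard exponential variables $E'_i$, return
$$W=\sum_{i\le M}\frac1{\nu_i}+\sum_{i>M}\frac{1-E'_i}{\nu_i}.$$

**Proposition 1.7 (Law of the error).** *Algorithm 1 stops almost surely. For every admissible $\mu$,*
$$W-\lambda\ \sim\ \sum_{i\ge1}\frac{1-E_i}{\nu_i},$$
*where the $E_i$ are independent standard exponential variables.*

The count $M$ is the value at time $\lambda$ of a pure birth process with rates $\nu_i$. Constant rates would give back the Poisson law. Exponential spacings with varying rates are familiar from dynamic nested sampling [1, 7], and series of sojourn times are classical in the theory of birth processes [17]. The point here is that finishing the series with auxiliary randomness removes all dependence of the error on $\lambda$.

We use schedules that let the population decrease at no cost, and make it grow quickly if it reaches a floor.

**Lemma 1.8.** *For integers $n>k\ge1$ and $\kappa\ge1$, consider the schedule*
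$$n,\ n-1,\ \dots,\ k+1,\ k,\ k+\kappa,\ k+2\kappa,\ \dots\tag{3}$$
*Algorithm 1 reads $R\ge n$ particles, of which at least $k$ are successes. Moreover,*
$$\sum_i\nu_i^{-2}\le\frac1k-\frac1n+\frac1{k^2}+\frac1{\kappa k},\qquad \mathrm E[R]\le n+ke^{\lambda}\left(\frac{(k+\kappa)e^\lambda}{n}\right)^{\kappa}.$$

### 1.3. Probability estimator

A pilot run will choose the levels and the schedules. Pilot runs are a standard way to allocate particles [2, 12]. Our allocation also accounts for the reuse of the successes of one stage in the next.

Given positive numbers $\tilde\lambda_1,\dots,\tilde\lambda_m$, define for $0\le i\le m$
$$\tilde q_i=\exp\Big(-\sum_{j>i}\tilde\lambda_j\Big),\qquad\tilde c_i=\sqrt{1/\tilde q_i-1}.$$
Let $I<m$ be the first index maximising $\tilde q_i(1-\tilde q_i)$. Set $z_0=0$ and
$$\tilde L=\tilde c_I+\sum_{j\le I}\ell(\tilde\lambda_j),\qquad
z_j=\begin{cases}e^{-\tilde\lambda_j/2},&1\le j\le I,\\[2pt] \sqrt{\tilde q_I(1-\tilde q_I)}\,/\,\tilde q_j,&j>I,\end{cases}\qquad w_j=z_je^{\tilde\lambda_j}.\tag{4}$$
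Up to a common factor, $w_j$ and $z_j$ are the planned populations at the beginning and the end of stage $j$.

**Lemma 1.9 (Allocation).**

- (a) *For $1\le j\le m$, $z_{j-1}\le w_j$ and $z_j\le e^{-\tilde\lambda_j/2}$.*
- (b) $\sum_j(w_j-z_{j-1})=\sum_j(1-e^{-\tilde\lambda_j})/z_j=\tilde L$.
- (c) *For $0\le i\le m$, $\tilde L\le\sum_{j\le i}\ell(\tilde\lambda_j)+\max(\tilde c_i,e^{-\tilde\lambda_i/2})$, where the second entry of the maximum is omitted if $i=0$.*

The error law in Proposition 1.7 depends on the schedule, hence on the pilot. We remove this dependence by adding a little noise. Deconvolution is used for approximate reductions between location models in [13]; here the result must be exact. Let $G$ be standard Gaussian, and let $H$ be independent of $G$ with density $e^{-|y|}/2$.

**Lemma 1.10 (Completion of the error).** *There is an absolute constant $\beta_0>0$ with the following property. Let $\sigma$, $s$ and $(b_j)$ be positive, with*
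$$\sum_jb_j^2\le\sigma^2-s^2,\qquad\sum_jb_j^3\le\beta_0s^3 .$$
*Then*
$$t\longmapsto\frac{e^{-\sigma^2t^2/2}}{1+s^2t^2}\prod_j(1+\mathrm ib_jt)\,e^{-\mathrm ib_jt}\tag{5}$$
*is the characteristic function of a random variable $Y$. If $Y$ is independent of $(E_j)$, then $Y+\sum_jb_j(1-E_j)\sim\sigma G+sH$.*

**Algorithm 2 (Probability estimator).** Given $\sigma$, put
$$r=\lfloor\sigma^{-1/5}\rfloor,\qquad\delta=r^{-3},\qquad\kappa=r^4,\qquad s=\sigma^{11/10}.$$

1. *Levels.* Run $r$ non-strict random walks. Let $y_1<\dots<y_{m-1}$ be their distinct states in $(-\infty,x]$. Set $A_0=\mathbb R$, $A_j=[y_j,\infty)$ for $1\le j<m$, and $A_m=(x,\infty)$.
2. *Pilot.* For each $1\le j\le m$, sample from $\mu(\cdot\mid A_{j-1})$ until $\kappa^2$ draws have fallen in $A_j$. As in [8], let $S_j$ be a sum of independent standard exponential variables, one for each draw made. Set $\tilde\lambda_j=\delta+\max\{0,\log(S_j/\kappa^2)\}$.
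3. *Allocation.* Compute (4), and set
$$N=(1+10/r)\tilde L/\sigma^2,\qquad k_j=\lceil Nz_j\rceil+\kappa^2,\qquad n_j=\lceil(k_j+\kappa)e^{\tilde\lambda_j}\rceil .$$
4. *Main run.* For $j=1,\dots,m$, run Algorithm 1 on $A_{j-1}\supset A_j$, using schedule (3) with parameters $(n_j,k_j,\kappa)$. Call its output $W_j$. For $j\ge2$, the stream begins with the first $k_{j-1}$ successes of stage $j-1$, marked afresh, and continues with new draws.
5. *Output.* Draw $Y$ from (5), where the $b$'s are the reciprocals of all the terms of the $m$ schedules. Return
$$\hat p=(1-s^2)\exp\Big(-\sum_jW_j-Y-\sigma^2/2\Big).$$

Apart from unconditional draws, this algorithm only samples given $X\ge y$, for values $y$ that it has already observed. It needs no knowledge of $p$ or of the atoms.

**Theorem 1.11.** *There are absolute constants $\sigma_0>0$ and $C$ such that, for $0<\sigma\le\sigma_0$ and every admissible law, Algorithm 2 is well defined and satisfies*
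$$\frac{\hat p}{p}\ \sim\ (1-s^2)\exp\left(\sigma G+sH-\frac{\sigma^2}2\right)\tag{6}$$
*and*
$$\mathrm E[T]\le\frac{L^2+C\sigma^{1/5}(1+L^2)}{\sigma^2}.\tag{7}$$

**Corollary 1.12.** *The estimator is positive and unbiased, with $\mathrm{CV}[\hat p]^2=e^{\sigma^2}(1-s^2)^2/(1-4s^2)-1$. For every admissible law,*
$$L^2\le\mathrm E[T]\,\mathrm{CV}[\hat p]^2\le L^2+C\sigma^{1/5}(1+L^2).$$
*If $p\le1/2$, its expected cost is at most $1+C\sigma^{1/5}$ times that of any unbiased algorithm guaranteeing the same coefficient of variation.*

Equation (6) is an exact identity in law. If $\gamma_-$ and $\gamma_+$ are the $\alpha/2$ and $1-\alpha/2$ quantiles of its right-hand side, then $[\hat p/\gamma_+,\hat p/\gamma_-]$ contains $p$ with probability exactly $1-\alpha$. The ratio of the endpoints is known before the simulation starts. The term $sH$ is of smaller order than $\sigma G$, but Proposition 1.3 shows that it cannot simply be dropped.

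## 2. Examples

### 2.1. Discontinuous random variable

Let $X=0$ with probability $1-\Delta$, and let $X$ be standard exponential otherwise. For $x\ge1$,
$$p=\Delta e^{-x},\qquad K=x+\frac1\Delta,\qquad L=x+1-\log2+\frac{1-\Delta}{\sqrt\Delta}.$$
Take $\Delta=x^{-2}$. Propositions 1.6, 1.7, 1.11, 1.12 and Corollary 1.14 of [16] give the following bounds for $N$ walks.

| Estimator of [16] | $\mathrm E[T]$ | $\mathrm{CV}^2$ |
|---|---|---|
| Pure Poisson | $\ge Nx^2$ | $\ge x/N$ |
| Non-strict | $\ge Nx^2$ | $\ge x/N$ |
| Strict | $\ge Nx$ | $\ge x^2/N$ |

Each product is at least $x^3$, whereas $L^2\sim4x^2$ as $x\to\infty$. Since (7) is uniform, Algorithm 2 gains a factor of order $\log(1/p)$ for each fixed $\sigma\le\sigma_0$.

For any continuous law with $p\le1/2$, formula (2) gives $L^2=(\Lambda+1-\log2)^2$. This is slightly smaller than the limit $\Lambda(\Lambda+1)$ for the Last Particle Algorithm. The large gains come from the atoms.

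### 2.2. Discrete random variable

Let $X$ charge each point of $\{0,\dots,n+1\}$ and no other, and take $x=n$, as in counting problems. If $\Delta_n\le1/2$, then
$$L=\sum_{d<n}\frac{1-\Delta_d}{\sqrt{\Delta_d}}+\sqrt{\frac{1-\Delta_n}{\Delta_n}}.$$
The allocation (4) sends a number of particles proportional to $\Delta_d^{-1/2}$ to an intermediate atom $d$. The strict walks of [16] send a constant number, and the non-strict walks send on average a number proportional to $\Delta_d^{-1}$. The optimum is thus the geometric mean of these two allocations.

For a Bernoulli variable and $x=0$, one has $L^2=(1-p)/p$ for every $p$. The scheme of [8] has $\mathrm E[T]\,\mathrm{CV}^2>1/p$. Theorem 1.11 therefore recovers the factor $1-p$ of [10] while keeping a fixed error distribution.

## 3. Conclusion

The best asymptotic product of cost and relative variance for unbiased estimation by conditional sampling is $L^2$, whatever the discontinuities of $X$. It is attained by an estimator whose relative error has a completely specified distribution. This answers the optimisation question of [16] and strengthens the guarantee of the pure Poisson estimator.

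Like the theory in [16], these results assume exact conditional sampling and count only calls to the sampler. They do not cover approximate sampling by Markov chains. The constants and the exponent $1/5$ have not been optimised, and practical use at moderate accuracy would require tuning.

## Appendix

Put $t_y=-\log\mathrm P[X>y]$ and $Q(t)=\inf\{y:t_y\ge t\}$ for $t>0$. Then $Q(t)\le y$ if and only if $t\le t_y$. Hence $Q$ maps the standard exponential law to $\mu$, and for $A\in\mathcal A$,
$$t>t(A)\Rightarrow Q(t)\in A,\qquad t<t(A)\Rightarrow Q(t)\notin A.\tag{8}$$
The function $Q$ equals an atom $d$ on an interval of length $a_d$. Elsewhere in $(0,\Lambda]$ we have $t_{Q(t)}=t$. This change of variables gives the second equality in (1).

Since $q_*(1-q_*)-q(1-q)=(q_*-q)(1-q_*-q)$, we also have
$$q(A)<q_*\Rightarrow q(A)\le1-q_*,\qquad q(A)>q_*\Rightarrow q(A)\ge1-q_* .\tag{9}$$
The same implications hold for $\tilde q_i$ and $\tilde q_I$.

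### Proof of Proposition 1.3

Let $B=(y,\infty)$ with $y\le x$ and $\mu(B)<1$. Let $V$ count the calls whose set $A$ has $\mu(A)>\mu(B)$ and whose answer lies in $B$. For $0<\theta<1$, let $\mu_\theta$ be proportional to $(\mathbf 1_{B^c}+\theta\mathbf 1_B)\mu$. Its tail probability is $p_\theta\sim\theta p/(1-\mu(B))$ as $\theta\to0$.

The likelihood ratio of an answer is at least $\theta$ for a call counted by $V$, and at least $1$ for any other call. Thus, for every event $F$ concerning the output and every integer $v\ge0$,
$$\mathrm P_{\mu_\theta}[F]\ge\theta^v\,\mathrm P_\mu[F,\ V=v].$$

In the Gaussian case, take $F=\{\hat p\ge a\}$ with $a>0$. The left side is $o(\theta^v)$ for every $v$. Letting $a\to0$ gives $V=\infty$ almost surely, which is impossible.

In the Poisson case, take $F=\{M=i\}$. The left side is $O(\theta^N\log^i(1/\theta))$, so $V\ge N$ almost surely. Let $A^{(1)},\dots,A^{(T)}$ be the sets called, and define
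$$f(y)=\mathrm E\sum_{i\le T}\frac{\mathbf 1\{y\in A^{(i)}\}}{\mu(A^{(i)})},\qquad\text{so that}\qquad \mathrm E[T]=\int f\,d\mu .$$
Since $\mu(A)>\mu(B)$ implies $y\in A$, we get $N\le\mathrm E[V]\le\mathrm P[X>y]f(y)$. This holds for $\mu$-almost every $y\le x$, and also for $y=x$. For $y>x$ we have $f(y)\ge f(x)\ge N/p$. Integrating and using (1) gives $\mathrm E[T]\ge NK$. ∎

### Proof of Lemma 1.5

We have $\omega(\{d\})=\ell(a_d)$. The non-atomic part of $\omega$ is the image under $Q$ of Lebesgue measure outside the intervals corresponding to atoms. This proves the identity. The two inequalities follow because $\ell(t)-t$ is nonnegative, increasing and superadditive on $[0,\infty)$, and $\sum_{d\in A\setminus B}a_d\le\lambda$.

In particular, $\omega(A_*\setminus(x,\infty))\le(1-q_*)/\sqrt{q_*}\le c$. Hence $\Lambda\le\omega((-\infty,x])\le L$. Finally, $e^a-1-a\le\ell(a)^2$, so (1) gives $K\le1+L+L^2$. ∎

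### Proof of Proposition 1.6

We construct an unfavourable perturbation of $\mu$ and prove an information inequality of Wolfowitz's type [18]. We may assume $p<1$, so that $q_*<1$, and $\mathrm E[T]<\infty$.

*The perturbation.* Fix $\eta>0$. Form a chain $\mathbb R=B_0\supset\dots\supset B_n=A_*$ from $\mathbb R$, $A_*$, and those sets $[y,\infty)$ and $(y,\infty)$ that contain $A_*$, where $y=Q(i\eta)$ for an integer $i$ with $0<i\eta\le\Lambda$. Put $\lambda_j=t(B_j)-t(B_{j-1})$. By (8), either $\lambda_j\le\eta$ or $B_{j-1}\setminus B_j$ is a single point.

On $A_*$, set $h=\mathbf 1_{(x,\infty)}/\sqrt{q_*(1-q_*)}$. For $A\subset A_*$ in $\mathcal A$,
$$\operatorname{var}[h\mid A]=\frac{q(A)(1-q(A))}{q_*(1-q_*)}\le1,$$
with equality at $A_*$. Also $\mathrm E[h\mid X>x]-\mathrm E[h\mid A_*]=c$.

Successively for $j=n,\dots,1$, define $h=\mathrm E[h\mid B_j]-e^{\lambda_j/2}$ on $B_{j-1}\setminus B_j$. Then
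$$\mathrm E[h\mid B_j]-\mathrm E[h\mid B_{j-1}]=\ell(\lambda_j).$$
Suppose that $\operatorname{var}[h\mid B_j]=1$. For $B_{j-1}\supset A\supset B_j$ and $\alpha=\mu(B_j)/\mu(A)$,
$$\operatorname{var}[h\mid A]=\alpha+\alpha(1-\alpha)e^{\lambda_j}\le e^{\lambda_j}.$$
This variance equals $1$ at $A=B_{j-1}$, which continues the induction. If $B_{j-1}\setminus B_j$ is a single point, there is no intermediate set.

We have obtained a bounded function $h$ with $\operatorname{var}[h\mid A]\le e^\eta$ for all $A\in\mathcal A$. By Lemma 1.5,
$$D:=\mathrm E[h\mid X>x]-\mathrm E[h]=c+\sum_j\ell(\lambda_j)\ge L .$$

*The information inequality.* Let $\mu_\theta$ be proportional to $e^{\theta h}\mu$. Then $p_\theta=p(1+\theta D+O(\theta^2))$. The log-likelihood ratio of the answer to a call $A$ is uniformly bounded. Its mean under $\mu$ is
$$-\log\mathrm E\big[e^{\theta(h-\mathrm E[h\mid A])}\mid A\big]\ge-e^\eta\theta^2/2-O(|\theta|^3),$$
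uniformly in $A$. Since $\mathrm E[T]<\infty$, the likelihood ratio $\rho_\theta$ of the whole run satisfies
$$\mathrm E[\log\rho_\theta]\ge-\mathrm E[T]\,e^\eta\theta^2/2-O(|\theta|^3).$$

Set $\gamma=\theta D/\varepsilon^2$, $u=\gamma(1-\hat p/p_\theta)$ and $F=1+u+u^2/2>0$. This function of $u$ is borrowed from Catoni [4]. For small $\theta$, the hypothesis gives $\mathrm E[F\rho_\theta]\le1+\gamma^2\varepsilon^2/2$.

We have $|\log F-u|\le C\min(u^2,|u|^3)$, and $\hat p$ is square integrable under $\mu$. Dominated convergence therefore gives $\mathrm E[\log F]=\gamma\theta D+o(\theta^2)$. By Jensen's inequality,
$$\frac{\gamma^2\varepsilon^2}2\ge\mathrm E[\log F]+\mathrm E[\log\rho_\theta]\ge\gamma\theta D-\mathrm E[T]\,\frac{e^\eta\theta^2}2+o(\theta^2).$$
Letting $\theta\to0$ gives $e^\eta\,\mathrm E[T]\ge D^2/\varepsilon^2\ge L^2/\varepsilon^2$. Now let $\eta\to0$. ∎

### Proof of Proposition 1.7

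If $\lambda=0$, then $M=0$ and the claim is immediate. Otherwise, realise the marks as
$$\min\left\{1,\frac{1-e^{-\tau}}{1-e^{-\lambda}}\right\},$$
with independent standard exponential variables $\tau$. Run the selection rule of step 2 on the $\tau$'s without stopping, and let $0=\theta_0<\theta_1<\cdots$ be the successive minima.

Given the earlier minima, the $\nu_i$ live values at step $i$ exceed $\theta_{i-1}$ by independent standard exponential amounts. This follows by induction. By lack of memory, the $\nu_i-1$ survivors have this property relative to $\theta_i$. They remain live because $\nu_{i+1}\ge\nu_i-1$. The other live values are obtained by rejection from the unread part of the stream.

Consequently $\theta_i=\sum_{l\le i}E_l/\nu_l$ with independent standard exponential $E_l$. These times tend to infinity, so $M=\max\{i:\theta_i<\lambda\}$ is finite.

Given $M$, the variables $\nu_{M+1}(\theta_{M+1}-\lambda),E_{M+2},E_{M+3},\dots$ are independent and standard exponential. Using them as $E'_{M+1},E'_{M+2},\dots$ does not change the law of $W$. With this choice,
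$$W=\lim_{i\to\infty}\Big(\sum_{l\le i}\frac1{\nu_l}-(\theta_i-\lambda)\Big)=\lambda+\sum_{l\ge1}\frac{1-E_l}{\nu_l}.$$
The series converges almost surely because $\sum\nu_l^{-2}<\infty$. ∎

### Proof of Lemma 1.8

The bound on $\sum\nu_i^{-2}$ follows by comparison with integrals. Every success that has been read remains live, so exactly $\nu_{M+1}\ge k$ successes are read. Wald's identity gives $\mathrm E[R]=e^\lambda\mathrm E[\nu_{M+1}]$.

In the preceding construction, the population reaches $k$ at time $\rho=\theta_{n-k}$. If $\rho\ge\lambda$, then $\nu_{M+1}$ is the number of successes among the first $n$ particles. After time $\rho$, the population jumps by $\kappa$ at a rate equal to its size, so its mean after a further time $t$ is $ke^{\kappa t}$. Hence
$$\mathrm E[\nu_{M+1}]\le ne^{-\lambda}+k\,\mathrm E\big[e^{\kappa(\lambda-\rho)}\big].$$
The result follows from
$$\mathrm E[e^{-\kappa\rho}]=\prod_{l=k+1}^n\frac l{l+\kappa}=\prod_{l=1}^\kappa\frac{k+l}{n+l}\le\Big(\frac{k+\kappa}n\Big)^\kappa .\qquad∎$$

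### Proof of Lemma 1.9

(a) For $j\le I$ we have $z_{j-1}\le1\le w_j$. For $j>I+1$ we have $w_j=z_{j-1}$. Also $w_{I+1}=\tilde c_I$, and if $I\ge1$, (9) gives $z_I^2=\tilde q_{I-1}/\tilde q_I\le\tilde c_I^2$.

The second assertion is an equality for $j\le I$. For $j>I$, (9) gives
$$z_j^2e^{\tilde\lambda_j}=\frac{\tilde q_I(1-\tilde q_I)}{\tilde q_{j-1}\tilde q_j}\le1 .$$

(b) The first sum equals $\sum_{j\le I}(w_j-z_j)+w_{I+1}=\tilde L$. In the second sum, a term with $j\le I$ equals $\ell(\tilde\lambda_j)$. A term with $j>I$ equals $(\tilde q_j-\tilde q_{j-1})/\sqrt{\tilde q_I(1-\tilde q_I)}$, and these terms add up to $\tilde c_I$.

(c) For $0<u<v\le1$, the Cauchy–Schwarz inequality gives
$$(v-u)+\sqrt{u(1-v)}\le\sqrt{v(1-u)}.$$
Take $u=\tilde q_{j-1}$ and $v=\tilde q_j$, and divide by $\sqrt{uv}$. This gives $\ell(\tilde\lambda_j)+\tilde c_j\le\tilde c_{j-1}$, which settles the case $i\le I$. For $i>I$, use $e^{\tilde\lambda_{j+1}/2}\ge e^{-\tilde\lambda_j/2}$ and then (a):
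$$\sum_{I<j\le i}\ell(\tilde\lambda_j)+e^{-\tilde\lambda_i/2}\ge e^{\tilde\lambda_{I+1}/2}\ge w_{I+1}=\tilde c_I .\qquad∎$$

### Proof of Lemma 1.10

By scaling, assume $s=1$. It is enough to treat $\sigma^2=1+\sum b_j^2$, since an independent Gaussian variable can be added afterwards. Let $\beta=\sum b_j^3\le1/64$, so that each $b_j\le1/4$. The function (5) equals $\psi(t)/(1+t^2)$, where
$$\psi(z)=e^{-z^2/2+\Psi(z)},\qquad\Psi(z)=\sum_j\Big(\log(1+\mathrm ib_jz)-\mathrm ib_jz-\frac{b_j^2z^2}2\Big).$$

On the strip $z=t+\mathrm iy$ with $|y|\le2$, we have $\operatorname{Re}(1+\mathrm ib_jz)\ge1/2$. The derivative of $\log(1+u)-u+u^2/2$ is $u^2/(1+u)$. Thus $\Psi$ is analytic near the strip, and on it
$$|\Psi'(z)|\le2\beta|z|^2,\qquad|\Psi(z)|\le\beta|z|^3 .$$
On the real axis, $\operatorname{Re}\Psi(t)=\frac12\sum_j(\log(1+b_j^2t^2)-b_j^2t^2)\le0$. Integrating vertically gives $\operatorname{Re}\Psi(z)\le4\beta(t^2+4)$. Since $|e^\Psi-1|\le|\Psi|\max(1,e^{\operatorname{Re}\Psi})$, we obtain
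$$|\psi(z)-e^{-z^2/2}|\le C\beta e^{-t^2/4}$$
throughout the strip.

Let $g$ be the inverse Fourier transform of $\psi$, and let $\varphi$ be the standard Gaussian density. The function $g$ is real. Moving the contour to either edge of the strip gives
$$|g(w)-\varphi(w)|\le C\beta e^{-2|w|}.$$
In particular, $g$ is integrable with integral $\psi(0)=1$. By the triangle inequality for $|w-y|$,
$$\int g(y)e^{-|w-y|}\,dy\ge e^{-|w|}\left(\int\varphi(y)e^{-|y|}\,dy-C\beta\int e^{-|y|}\,dy\right).$$
If $\beta_0$ is small enough, this is positive for every $w$. Hence $g*\frac12e^{-|\cdot|}$ is a probability density with characteristic function (5). The last assertion follows from $\mathrm E[e^{\mathrm itb(1-E)}]=e^{\mathrm ibt}/(1+\mathrm ibt)$. ∎

### Proof of Theorem 1.11

Take $\sigma_0$ small enough that $r\ge10$. Write
$$\lambda_j=t(A_j)-t(A_{j-1}),\qquad\ell_j=\ell(\lambda_j),\qquad\varepsilon_j=\tilde\lambda_j-\lambda_j,\qquad\alpha_j=e^{|\varepsilon_j|}-1 .$$
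Thus $\sum_j\lambda_j=\Lambda$. The norm $\|\cdot\|$ is that of $L^2(\mathrm P)$.

**Step 1: the exact law.** Condition on the levels and the pilot. In a stream of independent draws from $\mu(\cdot\mid A_{j-1})$, the values of the successes are independent with law $\mu(\cdot\mid A_j)$, and are independent of the sequence of marks. Algorithm 1 uses only the marks and auxiliary randomness. By induction, each stream has the required law, and $W_1,\dots,W_m$ are independent despite the reuse of particles.

By Proposition 1.7, $\sum_jW_j-\Lambda$ has the law of $\sum_l b_l(1-E_l)$, with the $b_l$ specified in the output step. We check the hypotheses of Lemma 1.10.

Since $k_j\ge\kappa^2$ and $n_j\le(k_j+\kappa+1)e^{\tilde\lambda_j}$, we have $k_j/n_j\ge e^{-\tilde\lambda_j}-2/\kappa$. Also $1-e^{-\tilde\lambda_j}\ge\delta/2$ and $\kappa\delta=r$. Lemmas 1.8 and 1.9(b) therefore give
$$\sum_lb_l^2\le\sum_j\frac{1-e^{-\tilde\lambda_j}+4/\kappa}{k_j}\le\Big(1+\frac8r\Big)\frac{\tilde L}N\le\Big(1-\frac1r\Big)\sigma^2\le\sigma^2-s^2 .$$
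Moreover, $\sum_lb_l^3\le\sigma^2/\kappa^2\le C\sigma^{3/10}s^3\le\beta_0s^3$ if $\sigma_0$ is small enough.

These inequalities hold for every outcome of the pilot. Thus $Y$ is always defined, and
$$\sum_jW_j+Y-\Lambda\sim\sigma G+sH$$
conditionally, hence unconditionally. This law is symmetric, which proves (6).

**Step 2: the levels.** After leaving a state $y$, a non-strict walk has law $\mu(\cdot\mid X>y)$. By lack of memory, the same is true of the successive distinct values of $Q$ along a unit-rate Poisson process. We may therefore realise the levels as the distinct values of $Q$ on $\Pi\cap(0,\Lambda]$, where $\Pi$ is a Poisson process of rate $r$ on $(0,\infty)$. Since $\Lambda\le L$,
$$\|m\|\le Cr(1+L).\tag{10}$$

Let $\Gamma(t)$ be the largest length of a closed interval of $[0,\infty)$ that contains $t$ and has no point of $\Pi$ in its interior. For fixed $t$, it is stochastically dominated by a sum of two independent exponential variables of rate $r$.

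Put $A_0^\circ=\mathbb R$ and $A_j^\circ=(y_j,\infty)$ for $1\le j<m$. By (8), the interval $[t(A_{j-1}^\circ),t(A_j)]$ has no point of $\Pi$ in its interior. Call its length $g_j$. It contains $t_y$ for every $y\in A_{j-1}\setminus A_j$, so $g_j\le\Gamma(t_y)$ for these $y$.

The set $A_{j-1}\setminus A_{j-1}^\circ$ has at most one point, so its $\omega$-mass is $\ell(a)$, where $a=\lambda_j-g_j$. By Lemma 1.5,
$$\ell_j=e^{g_j/2}\big(\ell(a)+e^{-a/2}(1-e^{-g_j})\big)\le e^{g_j/2}\big(\ell(a)+g_j\big)\le e^{g_j/2}\,\omega(A_{j-1}\setminus A_j).$$
Hence, for every $i$,
$$\sum_{j\le i}\ell_j\le\omega(\mathbb R\setminus A_i)+\Xi,\qquad\Xi=\int\big(e^{\Gamma(t_y)/2}-1\big)\,\omega(dy).\tag{11}$$
Minkowski's inequality gives $\|\Xi\|\le CL/r$, and so $\|\sum_j\ell_j\|\le CL$. Since $e^{\lambda/2}\le1+\ell(\lambda)$ and $e^\lambda\le2+\ell(\lambda)^2$, (10) yields
$$\Big\|\sum_je^{\lambda_j/2}\Big\|\le Cr(1+L),\qquad\mathrm E\sum_je^{\lambda_j}\le Cr(1+L)^2 .\tag{12}$$

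**Step 3: the pilot.** Condition on the levels. A geometric sum of exponential variables is exponential, so the variables $e^{-\lambda_j}S_j$ are independent Gamma variables with shape $\kappa^2$ and rate $1$. Put $\zeta_j=\log(e^{-\lambda_j}S_j/\kappa^2)$. Then $|\varepsilon_j-\delta|\le|\zeta_j|$, and the Gamma moments give
$$\mathrm E\big[e^{4\kappa|\zeta_j|}\big]\le\prod_{i=0}^{4\kappa-1}\Big(1+\frac i{\kappa^2}\Big)+\prod_{i=1}^{4\kappa}\Big(1-\frac i{\kappa^2}\Big)^{-1}\le C .$$
By convexity, $\alpha_j\le\delta e^{|\varepsilon_j|/\delta}\le\delta e^{1+\kappa|\zeta_j|}$. Thus, conditionally on the levels, the $\varepsilon_j$ are independent and
$$\|\alpha_j\|\le C\delta,\qquad\|e^{-b\varepsilon_j}\|\le Ce^{-r}\quad(\kappa\le b\le2\kappa).\tag{13}$$

**Step 4: comparison of $\tilde L$ with $L$.** Let $J$ be the first index with $\mu(A_J)\le\mu(A_*)$. It depends only on the levels. We need three facts.

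First, $\exp(\sum_{j>J}\lambda_j)=\mu(A_J)/p\le1+c^2$. If $J\ge1$, then (9) also gives
$$e^{-\lambda_J}\le q(A_{J-1})/q_*\le c^2 .$$

Second, if $J\ge1$, then $A_*\subset A_{J-1}^\circ$ and $t(A_*)\in[t(A_{J-1}^\circ),t(A_J)]$. Lemma 1.5 gives $\omega(A_*\setminus A_J)\le\ell(g_J)\le\ell(\Gamma(t(A_*)))$. By (11),
$$c+\sum_{j\le J}\ell_j\le L+\Xi+\ell\big(\Gamma(t(A_*))\big).$$
This inequality is immediate if $J=0$.

Third, (9) shows that no $t(A)$ lies strictly between $t(A_*)$ and $\Lambda-\log2$ when $t(A_*)<\Lambda-\log 2$. So $Q$ is constant on the possibly empty interval $(t(A_*),\Lambda-\log2)$. Each level $y_j$ with $j\ge J$ comes from a point of $\Pi$ in $[t(A_*),\Lambda]$, and almost surely $t(A_*)\notin\Pi$. Therefore
$$m-J\le2+\#\big(\Pi\cap[\Lambda-\log2,\Lambda]\big).$$
Set $P=\prod_{j>J}(1+\alpha_j)$. By (13) and the generating function of the Poisson law,
$$\mathrm E[P-1]\le(1+C\delta)^2e^{C\delta r}-1\le C/r^2 .$$

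Now apply Lemma 1.9(c) with $i=J$. We have $\ell(\tilde\lambda_j)\le\ell_j+\alpha_j(2+\ell_j)$. The first fact gives
$$\tilde c_J^2\le c^2+(1+c^2)(P-1),\qquad e^{-\tilde\lambda_J/2}\le c+\alpha_J\quad(J\ge1).$$
Together with the second fact, this yields
$$\tilde L\le L+\Xi+\ell\big(\Gamma(t(A_*))\big)+\sum_j\alpha_j(3+\ell_j)+(1+c)\sqrt{P-1}.$$
By conditional Minkowski and (13), the sum over $j$ has norm at most $C\delta\,\|3m+\sum_j\ell_j\|\le C(1+L)/r^2$. The other three error terms have norm at most $C(1+L)/r$, because $c\le L$. Hence
$$\|\tilde L\|\le L+C(1+L)/r.\tag{14}$$

**Step 5: the cost.** Let $R_j$ be the number of particles read at stage $j$ of the main run, and put $k_0=0$. This stage makes $(R_j-k_{j-1})^+$ calls. We have
$$R_j\ge n_j,\qquad n_j\le Nw_j+2\kappa^2e^{\tilde\lambda_j},\qquad k_{j-1}\ge Nz_{j-1}.$$
Since $w_j\ge z_{j-1}$, it follows that
$$(R_j-k_{j-1})^+\le(R_j-n_j)+N(w_j-z_{j-1})+2\kappa^2e^{\tilde\lambda_j}.$$

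Given the levels and the pilot, Lemma 1.8 bounds the mean of $R_j-n_j$ by $k_je^{\lambda_j-\kappa\varepsilon_j}$. Lemma 1.9(a) gives $k_j\le Ne^{-\tilde\lambda_j/2}+2\kappa^2$. By Lemma 1.9(b), the conditional expected cost of the main run is therefore at most
$$N\tilde L+N\sum_je^{\lambda_j/2}e^{-(\kappa+1/2)\varepsilon_j}+2\kappa^2\sum_je^{\lambda_j}\big(e^{\varepsilon_j}+e^{-\kappa\varepsilon_j}\big).$$
We bound the expectations of these three terms.

- By (14), the first has expectation at most $\sigma^{-2}\big(L^2+C(1+L)^2/r\big)$.
- By Cauchy–Schwarz, conditional Minkowski and (12)–(14), the second has expectation at most $C\sigma^{-2}re^{-r}(1+L)^2$.
- By (12) and (13), the third has expectation at most $Cr^9(1+L)^2$.

Choosing the levels costs $rK$ on average, and the pilot costs $\kappa^2\,\mathrm E\sum_je^{\lambda_j}$. By Lemma 1.5 and (12), both are at most $Cr^9(1+L)^2$. Since $r^9\le\sigma^{-2}/r$ and $1/r\le2\sigma^{1/5}$, adding these bounds proves (7). ∎

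### Proof of Corollary 1.12

For $|a|s<1$,
$$\mathrm E\big[e^{a(\sigma G+sH)}\big]=\frac{e^{a^2\sigma^2/2}}{1-a^2s^2}.$$
Taking $a=1,2$ gives the mean and the variance. In particular, $\mathrm{CV}[\hat p]^2=\sigma^2(1+O(\sigma^{1/5}))$. The upper bound follows from (7), and the lower bound from Proposition 1.6. If $p\le1/2$, then $L\ge\Lambda\ge\log2$, so $1+L^2\le CL^2$. Applying Proposition 1.6 to the competing algorithm gives the last assertion. ∎

## References

1. J. G. Albert. Phantom-conditioned nested sampling. arXiv:2609.32120, 2026.
2. M. Amrein and H. R. Künsch. A variant of importance splitting for rare event estimation: fixed number of successes. *ACM Trans. Model. Comput. Simul.* 21, 2011.
3. C.-E. Bréhier, M. Gazeau, L. Goudenège, T. Lelièvre and M. Rousset. Unbiasedness of some generalized adaptive multilevel splitting algorithms. *Ann. Appl. Probab.* 26, 2016.
4. O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 2012.
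5. A. Fowlie, W. Handley and L. Su. Nested sampling with plateaus. *Mon. Not. R. Astron. Soc.* 503, 2021.
6. A. Guyader, N. Hengartner and E. Matzner-Løber. Simulation and estimation of extreme quantiles and extreme probabilities. *Appl. Math. Optim.* 64, 2011.
7. E. Higson, W. Handley, M. Hobson and A. Lasenby. Dynamic nested sampling: an improved algorithm for parameter estimation and evidence calculation. *Stat. Comput.* 29, 2019.
8. M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures Algorithms* 50, 2017.
9. M. Huber. An estimator for Poisson means whose relative error distribution is known. arXiv:1605.09445, 2016.
10. M. Huber. Tight relative estimation in the mean of Bernoulli random variables. arXiv:2210.12861, 2022.
11. M. Huber and S. Schott. Random construction of interpolating sets for high-dimensional integration. *J. Appl. Probab.* 51, 2014.
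12. A. Lee and N. Whiteley. Variance estimation in the particle filter. *Biometrika* 105, 2018.
13. M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
14. J. Skilling. Nested sampling for general Bayesian computation. *Bayesian Anal.* 1, 2006. (An earlier use of random tie-breaking, credited in [16].)
15. E. Simonnet. Combinatorial analysis of the adaptive last particle method. *Stat. Comput.* 26, 2016.
16. C. Walter. Rare event simulation and splitting for discontinuous random variables. arXiv:1507.00919, 2015.
17. W. A. O'N. Waugh. Uses of the sojourn time series for the Markovian birth process. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 3, 1972.
18. J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.* 18, 1947.
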